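\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title{Separation of the controls and almost first-order schemes for smooth differential games}
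\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic zero-sum differential games with finite horizon and Lipschitz costs. The usual time discretization converges with order $1/2$. Bokanowski and Warin obtained the order $1$ when the two controls act separately, with convex velocity sets. We show that smoothness in the controls can replace these assumptions, up to a small loss and a change of scheme. Let the control sets be cubes, and let the dynamics be Lipschitz in the state and uniformly $C^k$ in the controls, with arbitrary coupling. We construct a monotone scheme, in which the players choose signed quadrature rules, whose error is $O(\tau^{1-c/k})$ for a time step $\tau$. Here $c$ depends only on the dimensions of the controls, and the state dimension does not enter the estimate. Smooth dynamics thus admit every order below $1$ in time, and every order below $2/3$ on a spatial grid. We also give lower bounds, for state-independent games and schemes made of alternating one-player steps. In that class a loss proportional to $1/k$ is unavoidable, and the order $1$ can fail for $C^\infty$ dynamics. If moreover the dynamics is polynomial in the minimizer's control, and the other control has dimension $n_B\le k$, the optimal worst-case order is exactly $k/(k+n_B)$.
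\end{abstract}

\medskip
{\bf Keywords}: {\small differential games, Hamilton--Jacobi--Isaacs equation, error estimates, semi-Lagrangian schemes, differences of convex functions, critical values.}

\section{Introduction}

Time discretization has been part of the theory of differential games since Fleming \cite{Fle} and Friedman \cite{Fri} used it to define the value. The value in the sense of Elliott and Kalton \cite{EK} is the viscosity solution of a Hamilton--Jacobi--Isaacs equation \cite{ES}. This remains true, with an obstacle term, for the maximum running costs that describe reachability under state constraints \cite{Bar,BFZ}.

Viscosity arguments give an error $O(\tau^{1/2})$ for the discrete game with time step $\tau$ (Souganidis \cite{Sou}), and $O(h^{1/2})$ for monotone schemes on a grid of size $h$ (Crandall and Lions \cite{CL}). We refer to \cite{BCD,BFS} for semi-Lagrangian schemes. With a single player, first-order bounds are available through semiconcavity or through the approximation of trajectories; see \cite{BCD} and, among recent works, \cite{AL,AM}.

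For two players, Bokanowski and Warin \cite[Theorem 2.7]{BW} obtained the bound $O(\tau)$ for separated dynamics $f(x,a,b)=f_1(x,a)+f_2(x,b)$ with convex velocity sets. This covers pursuit-evasion games, but not, for instance, a disturbance acting on the gain of the control. The restriction is a real one for the usual scheme: for $f(a,b)=(a,ab)$ its error is of order $\tau^{1/2}$ (Example~1 below). This is the phenomenon found by Cover \cite{Cov} in sequential prediction, and used by Kohn and Serfaty \cite{KS} to generate curvature flows.

The question studied here is whether the order $1/2$ belongs to coupled games or only to their usual discretization. We prove that for smooth dynamics it belongs to the discretization.

The main step is a separation formula for static games on cubes. For every $C^k$ payoff $Q$ of norm at most one,
$$
 \max_b\min_a Q(a,b)=\min_{\mu\in\sA}\int Q\,d\mu+\max_{\nu\in\sB}\int Q\,d\nu+O(\eps).
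$$
Here $\sA,\sB$ are convex sets of finitely supported signed measures. They do not depend on $Q$, and the total variations are only $R=O(\eps^{-\kappa/k})$, with $\kappa$ depending on the dimensions of the controls. Applied to $Q=p\cdot f(x,\cdot,\cdot)$, the formula replaces a coupled game by a separated one with speeds $O(R)$. We then show that the Euler scheme for the new game has error $O(\eps+R^2\tau)$. This yields the order $k/(k+2\kappa)$, for dynamics that are uniformly $C^k$ in the controls and only Lipschitz in the state. We know of no published estimate of order greater than $1/2$ for general smooth coupled games with Lipschitz costs.

Two points distinguish this from the separated case. First, the separation cannot be exact in general. The Hamiltonian of a separated game is a difference of convex (DC) functions of $p$, and that of a $C^\infty$ game need not be. Mollifying a Lipschitz Hamiltonian gives $R\sim1/\eps$, which brings no gain. We use instead the fact that a max-min value is a critical value of a function involving a bounded number of controls, and we approximate by polynomials on small cubes, as Yomdin \cite{Yom} does for Sard's theorem. Second, the new dynamics has a large Lipschitz constant, so Gronwall estimates on its trajectories are of no use. Our error analysis uses the regularity of the original value only.

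DC Hamiltonians play a central role in the pathwise theory of Lions and Souganidis \cite{LS}. The idea of trading the error of a DC approximation against its size appears in Lions, Seeger and Souganidis \cite{LSS}. For DC value functions of parametric programs, see \cite{NPR}.

Section 2 contains the setting, the scheme and the main results. The separation formula is proved in Section 3, and the error estimate in Section 4. Section 5 gives examples and lower bounds. An auxiliary lemma on subanalytic functions is proved in Appendix~A.

\medskip
{\bf Notations.} We write $|\cdot|$ for the Euclidean norm, $[u]$ for the Lipschitz constant of $u$, and $a\vee b=\max(a,b)$. For a signed measure $\mu$ on a finite set, $\langle\mu,Q\rangle=\int Q\,d\mu$, and $\|\mu\|$ is the total variation. A function on a finite-dimensional space is called DC if it is the difference of two convex Lipschitz functions. The letters $C,c$ denote positive constants that may change from line to line.

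\section{Setting of the problem and main results}

\paragraph{Preliminary definitions.} We use the following assumptions.

\medskip\noindent{\bf (H0)} {\em $A=[-1,1]^{n_A}$ and $B=[-1,1]^{n_B}$, with $n_A,n_B\ge1$.}

\medskip\noindent{\bf (H1)} {\em $f:\R^d\times A\times B\to\R^d$ is bounded, continuous, and Lipschitz in $x$ with a constant $[f]_1$ independent of $(a,b)$.}

\medskip\noindent{\bf (H2)} {\em $g,\varphi:\R^d\to\R$ are Lipschitz. The case $g\equiv-\infty$ is allowed, with $[g]=0$.}

\medskip\noindent{\bf (H3)} {\em For some integer $k\ge1$, $\|f\|_k:=\sup_x\|f(x,\cdot,\cdot)\|_{C^k(A\times B)}<\infty$.}

\medskip
Let $y_x^{a,b}$ solve $\dot y=f(y,a(s),b(s))$, $y(0)=x$. As in \cite{BW}, the value is
\begin{equation}\label{eq:v0}
 v_0(x)=\inf_{\alpha}\sup_{b(\cdot)}\Big(\max_{s\in[0,T]}g\big(y_x^{\alpha[b],b}(s)\big)\Big)\vee\varphi\big(y_x^{\alpha[b],b}(T)\big),
\end{equation}
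where $b(\cdot)$ ranges over measurable controls and $\alpha$ over non-anticipative strategies. The Hamiltonian is
$$
 H(x,p)=\max_{b\in B}\min_{a\in A}\ p\cdot f(x,a,b).
$$
Neither Isaacs' condition nor any convexity is assumed.

\begin{rem}
Control sets that are smooth images of cubes, such as balls, spheres and simplices, reduce to (H0) by a change of parameters, which preserves $H$ and $v_0$. If the bounds on $f$ and on its derivatives in $(a,b)$ are only locally uniform in $x$, one can compose $f$ with the projection on a large ball. This does not change $v_0$ on a given bounded set.
\end{rem}

Our first result concerns static games. Throughout the paper,
$$
 \kappa:=n_B+2n_A(n_B+1).
$$

\begin{thm}[\bf separation formula]\label{th:sep}
Assume (H0) and let $k\ge1$. There is $C=C(k,n_A,n_B)$ with the following property. For every integer $m\ge1$ there are a finite set $\cN\subset A\times B$ and two non-empty compact convex sets $\sA_m,\sB_m$ of signed measures on $\cN$, of total variation at most $Cm^\kappa$, such that for all $Q\in C^k(A\times B)$,
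\begin{equation}\label{eq:sep}
 \Big|\max_{b\in B}\min_{a\in A}Q(a,b)-\min_{\mu\in\sA_m}\langle\mu,Q\rangle-\max_{\nu\in\sB_m}\langle\nu,Q\rangle\Big|\le Cm^{-k}\|Q\|_{C^k}.
\end{equation}
\end{thm}

\paragraph{The discrete problem.} Let $N\ge1$ and $\tau=T/N$. We treat the semi-discrete and fully discrete cases together. Let $\cX\subset\R^d$ be a set of nodes and $h\ge0$. We assume that each $x'\in\R^d$ is given as a finite convex combination
$$
 x'=\sum_i\lambda_ix_i,\qquad x_i\in\cX,\quad|x_i-x'|\le h,
$$
and we set $I[V](x')=\sum_i\lambda_iV(x_i)$. Linear and multilinear interpolation on cells of diameter $h$ are of this form. The semi-discrete case is $\cX=\R^d$, $h=0$, $I[V]=V$.

\paragraph{Algorithm (separated scheme).} Let $\sA,\sB$ be compact convex sets of signed measures on a finite subset of $A\times B$. Put
\begin{equation}\label{eq:f12}
 f_1(x,\mu)=\langle\mu,f(x,\cdot,\cdot)\rangle,\qquad f_2(x,\nu)=\langle\nu,f(x,\cdot,\cdot)\rangle.
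\end{equation}
Set $V_N=g\vee\varphi$ and, for $n=N-1,\dots,0$ and $x\in\cX$,
\begin{equation}\label{eq:scheme}
 V_n(x)=g(x)\vee\sup_{\nu\in\sB}\inf_{\mu\in\sA}I[V_{n+1}]\big(x+\tau f_1(x,\mu)+\tau f_2(x,\nu)\big).
\end{equation}
The signed weights act on $f$ and not on $V_{n+1}$, so the scheme is monotone.

\begin{thm}[\bf error estimate]\label{th:err}
Assume (H0)--(H2).

$(i)$ Assume (H3). Take $\sA=\sA_m$ and $\sB=\sB_m$ with $m=\lceil N^{1/(k+2\kappa)}\rceil$. Then
\begin{equation}\label{eq:err}
 \sup_{x\in\cX}|V_0(x)-v_0(x)|\le C\Big(\tau^{\gamma}+\frac h{\sqrt\tau}\Big),\qquad\gamma=\frac k{k+2\kappa},
\end{equation}
where $C$ depends only on $k,n_A,n_B,T,[f]_1,\|f\|_k,[g],[\varphi]$.

$(ii)$ If each $f(x,\cdot,\cdot)$ is a polynomial of degree at most $D$, the estimate holds with $\gamma=1$, for sets $\sA,\sB$ depending only on $D,n_A,n_B$. The constant then involves $D$ and $\sup|f|$ in place of $k$ and $\|f\|_k$.
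\end{thm}

Choosing $\tau$ of order $h^{2/(2\gamma+1)}$ gives an error $O(h^{2\gamma/(2\gamma+1)})$. The orders in $\tau$ and in $h$ both exceed $1/2$ when $k>2\kappa$. If (H3) holds for all $k$, we obtain every order below $1$ in $\tau$ and every order below $2/3$ in $h$.

\paragraph{Optimality.} Now let $f=f(a,b)$ be independent of $x$, and $g\equiv-\infty$. An {\em alternating scheme with $N$ rounds} is an operator
$$
 \Phi\varphi(x)=\max_{w_1\in L_1}\min_{z_1\in K_1}\cdots\max_{w_N\in L_N}\min_{z_N\in K_N}\varphi\Big(x+\sum_{j=1}^N(w_j+z_j)\Big),
$$
where $K_j,L_j\subset\R^d$ are arbitrary non-empty compact sets. This includes \eqref{eq:scheme} with $h=0$, Lie and Strang splittings into convex and concave parts, and non-uniform time steps. The best possible error in this class is
$$
 E_N(f):=\inf_\Phi\ \sup_{[\varphi]\le1}\ \sup_x|\Phi\varphi(x)-v_0(x)|.
$$
The sets may depend on $f$ and $N$ in any way.

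\begin{thm}[\bf optimal orders]\label{th:opt}
Assume (H0)--(H1), with $f$ independent of $x$ and $g\equiv-\infty$. The constants below do not depend on $N$.

$(i)$ If $H(p)+H(-p)$ takes both signs, then $E_N(f)\ge c/N$.

$(ii)$ Let $k\ge n_B$ and $\gamma^*=k/(k+n_B)$. If $f\in C^k$ is a polynomial in $a$ with coefficients depending on $b$, then $E_N(f)\le CN^{-\gamma^*}$. For every $\gamma>\gamma^*$ there is such an $f$, affine in $a$ and with $d=2$, for which $E_N(f)\ge cN^{-\gamma}$.

$(iii)$ There is $f\in C^\infty$, with $d=2$, such that $E_N(f)\ge cN^{-1}e^{c\sqrt{\log N}}$.
\end{thm}

The condition in $(i)$ says that each player is the stronger one in some direction. By Theorems~\ref{th:err} and~\ref{th:opt}, the worst-case order of alternating schemes for $C^k$ dynamics is $1-\Theta(1/k)$ as $k\to\infty$. We do not claim that the value of $\kappa$ is optimal.

\section{Separation formula for min-max problems}

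Subanalytic will always mean globally subanalytic. This class contains the semialgebraic functions and the analytic functions restricted to compact boxes. It is stable under first-order definitions, such as suprema, derivatives and distances. We use freely cell decomposition and the existence of subanalytic selections \cite{DM,Val}. We also need Kurdyka's theorem \cite{Kur}:

\medskip\noindent{\bf (K)} {\em A bounded subanalytic set has a finite subanalytic partition such that any two points $X,X'$ of a piece are joined, within that piece, by a subanalytic arc of length at most $C|X-X'|$.}

\medskip
A Lipschitz subanalytic function $u$ on a subset has the Lipschitz subanalytic extension $\inf_{X'}(u(X')+[u]|\cdot-X'|)$. The next lemma serves as a tool. Having no published reference to quote, we prove it in Appendix~\ref{app}.

\begin{lem}\label{lem:cover}
Let $u:\R^q\to\R$ be Lipschitz and subanalytic, and let $\Omega$ be a cube. There are finitely many functions $u_1,\dots,u_J$, each the difference of two convex Lipschitz subanalytic functions, such that $u(X)\in\{u_1(X),\dots,u_J(X)\}$ for all $X\in\Omega$.
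\end{lem}

Fix $D\ge0$. Let $\cP$ be the space of polynomials in $(a,b)$ of degree at most $D$ in each variable, with the supremum norm on $A\times B$. Products $\cP^M$ carry the maximum norm. We study the function
$$
 W(P_1,\dots,P_M)=\max_{b\in B}\ \min_{1\le i\le M}\ \min_{a\in A}P_i(a,b),
$$
which is $1$-Lipschitz and positively homogeneous on $\cP^M$. We need a DC decomposition of $W$ whose size is a power of $M$, {\em with an exponent independent of $D$}. Lemma~\ref{lem:cover} gives no information on the dependence on the dimension, so we first reduce to a dimension that does not depend on $M$.

Let $r=n_B+1$ and let $\Delta\subset\R^r$ be the probability simplex. For $P\in\cP^r$, define on the polytope $\Delta\times A^r\times B$ the function
$$
 \cL_P(\lambda,a_1,\dots,a_r,b)=\sum_{l=1}^r\lambda_lP_l(a_l,b).
$$
A {\em stationary value} of $P$ is a critical value of the restriction of $\cL_P$ to a relatively open face of this polytope. Vertices count as critical points.

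\begin{lem}\label{lem:stat}
For all $M$ and $P_1,\dots,P_M\in\cP$, there are indices $i_1,\dots,i_r$ such that $W(P_1,\dots,P_M)$ is a stationary value of $(P_{i_1},\dots,P_{i_r})$.
\end{lem}
\begin{proof}
Let $b$ be a maximizer and $F$ the relatively open face of $B$ containing it. Let $Y$ be the compact set of pairs $(i,a)$ minimizing $P_i(a,b)$, and let $\nabla_F$ be the gradient in $b$ along $F$.

The convex hull of $\{\nabla_FP_i(a,b):(i,a)\in Y\}$ contains $0$. Otherwise some direction tangent to $F$ would have a positive scalar product with all these vectors. By Danskin's formula, $\min_{i,a}P_i(a,\cdot)$ would increase in that direction.

By Carath\'eodory's theorem, $\sum_{l=1}^r\lambda_l\nabla_FP_{i_l}(a_l,b)=0$ for some $\lambda\in\Delta$ and $(i_l,a_l)\in Y$. All the numbers $P_{i_l}(a_l,b)$ equal $W$. Hence $\cL$ has the value $W$ at this point, and its derivative in $\lambda$ along $\Delta$ vanishes. Finally $a_l$ minimizes $P_{i_l}(\cdot,b)$, so the derivative in $a_l$ along its face vanishes too.
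\end{proof}

\begin{lem}\label{lem:branch}
There are finitely many DC functions $u_1,\dots,u_J$ on $\cP^r$ such that, for each $P$ in the unit ball, every stationary value of $P$ belongs to $\{u_1(P),\dots,u_J(P)\}$.
\end{lem}
\begin{proof}
For a given $P$ and a given face, the critical set is semialgebraic. It has finitely many components, each connected by piecewise $C^1$ arcs, and $\cL_P$ is constant on each of them. So the semialgebraic set of pairs ($P$, stationary value of $P$) has finite fibers. It is therefore a finite union of graphs of semialgebraic functions $\sigma$.

After subdividing the domains, $\sigma(P)=\cL_P(\xi(P))$, where $\xi(P)$ is a continuous semialgebraic choice of critical point in one fixed face. Along a subanalytic arc $P(t)$ in the domain we have, except at finitely many $t$,
$$
 \frac d{dt}\sigma(P(t))=\cL_{\dot P(t)}\big(\xi(P(t))\big),
$$
because $\cL$ is linear in $P$ and $\xi$ is critical. The right-hand side is bounded by the norm of $\dot P(t)$. By (K), the domain splits into finitely many pieces on which $\sigma$ is Lipschitz. We extend each restriction and apply Lemma~\ref{lem:cover}.
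\end{proof}

The following is a quantitative form of the mixing lemma of Vesel\'y and Zaj\'i\v{c}ek \cite[Lemma 4.8]{VZ}.

\begin{lem}\label{lem:mix}
Let $u,u_1,\dots,u_J,\psi_1,\dots,\psi_J$ be continuous on a convex set. Assume that $\psi_i\pm u_i$ are convex and that $u(X)\in\{u_1(X),\dots,u_J(X)\}$ at every point. Then
$$
 \Psi:=\sum_{i,j=1}^J\big(|u_i-u_j|+\psi_i+\psi_j\big)\qquad\mbox{and}\qquad u+\Psi
$$
are convex.
\end{lem}
\begin{proof}
Each term $\Psi_{ij}$ of the sum is a maximum of two convex functions. Restrict to a segment, and let $0$ be an interior point. There are $i,j$ and a sequence $s\downarrow0$ with $u(s)=u_i(s)$ and $u(-s)=u_j(-s)$. By continuity, $u(0)=u_i(0)=u_j(0)$. Hence
$$
 u+\tfrac12\Psi_{ij}\ \ge\ \tfrac12(u_i+\psi_i)+\tfrac12(u_j+\psi_j)
$$
at $\pm s$, with equality at $0$. The right-hand side is convex, and so is $\Psi-\frac12\Psi_{ij}$. Thus the symmetric second differences of $u+\Psi$ at $0$ are non-negative along the sequence. A continuous function with this property at every interior point is convex (Schwarz's criterion).
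\end{proof}

\begin{prop}\label{prop:W}
For every $M$ there is a sublinear function $\Psi$ on $\cP^M$ such that $W+\Psi$ is sublinear and $[\Psi]\le CM^{2(n_B+1)}$, where $C=C(D,n_A,n_B)$.
\end{prop}
\begin{proof}
By Lemmas~\ref{lem:stat} and~\ref{lem:branch}, on the unit ball $W$ is a continuous selection of the $JM^r$ functions $u_j(P_{i_1},\dots,P_{i_r})$. Each is a difference of two convex functions whose Lipschitz constants do not depend on $M$. We apply Lemma~\ref{lem:mix}, taking for $\psi_i$ the sum of the two convex parts. This gives a convex $\Psi_0$ such that $W+\Psi_0$ is convex on the ball and $[\Psi_0]\le CM^{2r}$.

Let $\Psi$ be the directional derivative of $\Psi_0$ at the origin. Since $W$ is positively homogeneous, $W+\Psi$ is the directional derivative of $W+\Psi_0$ there. Both are sublinear, and $[\Psi]\le[\Psi_0]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
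Take $D=k-1$. Cut $A$ into $M=m^{n_A}$ equal closed cubes $A_i$, and $B$ into $m^{n_B}$ equal closed cubes $B_j$. Let $Q_{ij}$ be the restriction of $Q$ to $A_i\times B_j$, transported to $A\times B$ by translation and dilation. Then
$$
 \max_b\min_aQ=\max_j\ \max_{b\in B}\ \min_i\ \min_{a\in A}Q_{ij}(a,b).
$$
Let $P_{ij}\in\cP$ be the Lagrange interpolant of $Q_{ij}$ on a fixed tensor grid, and let $\cN$ be the set of all points at which $Q$ is evaluated. Interpolation reproduces Taylor polynomials of degree $k-1$, so
$$
 \|P_{ij}\|_\infty\le C\max_\cN|Q|,\qquad\|Q_{ij}-P_{ij}\|_\infty\le Cm^{-k}\|Q\|_{C^k}.
$$
Put $W_j(Q)=W(P_{1j},\dots,P_{Mj})$ and $\Psi_j(Q)=\Psi(P_{1j},\dots,P_{Mj})$. Then $\widetilde W:=\max_jW_j$ differs from $\max_b\min_aQ$ by at most $Cm^{-k}\|Q\|_{C^k}$. Moreover $\widetilde W=\Psi^+-\Psi^-$, where
$$
 \Psi^-=\sum_j\Psi_j,\qquad\Psi^+=\max_j\Big((W_j+\Psi_j)+\sum_{j'\ne j}\Psi_{j'}\Big).
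$$
These are sublinear functions of $Q|_\cN$. For the supremum norm on $\R^\cN$, their Lipschitz constants are at most $Cm^{n_B}M^{2(n_B+1)}=Cm^\kappa$. We take $\sB_m=\partial\Psi^+(0)$ and $\sA_m=-\partial\Psi^-(0)$.
\end{proof}

\begin{cor}\label{cor:poly}
Fix a degree $D_0$, on which the sets and constants may now depend.

$(i)$ For payoffs $Q\in C^k$ that are polynomials of degree at most $D_0$ in $a$, Theorem~\ref{th:sep} holds with $\kappa$ replaced by $n_B$.

$(ii)$ There is one pair $\sA,\sB$ for which the left-hand side of \eqref{eq:sep} vanishes for all polynomials $Q$ of degree at most $D_0$.
\end{cor}
\begin{proof}
Repeat the proof with $D=\max(D_0,k-1)$. For $(i)$, do not cut $A$, so that $M=1$, and use Taylor polynomials in $b$ only. For $(ii)$, cut neither $A$ nor $B$.
\end{proof}

\begin{rem}
Although Lemma~\ref{lem:cover} is proved by compactness, suitable sets can be computed. Let $(Q_s)$ be a finite $m^{-k-\kappa}$-net of the unit sphere of $\ell^\infty(\cN)$. Minimize $\max_s(\|\mu_s\|\vee\|\nu_s\|)$ under the constraints
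$$
 \langle\mu_s-\mu_{s'},Q_s\rangle\le0\le\langle\nu_s-\nu_{s'},Q_s\rangle,\qquad\langle\mu_s+\nu_s,Q_s\rangle=\widetilde W(Q_s)\qquad\mbox{for all }s,s'.
$$
This linear program has value at most $Cm^\kappa$, by the proof above. By Lipschitz continuity and homogeneity, the convex hulls of the $\mu_s$ and of the $\nu_s$ satisfy \eqref{eq:sep}. The program does not depend on the game. It is very large, and we make no claim about computational cost.
\end{rem}

\section{Convergence analysis}

We now estimate the error of \eqref{eq:scheme} for any separated approximation of $H$. The important feature is that the bound is polynomial in the size of $f_1$ and $f_2$.

\begin{prop}\label{prop:err}
Assume (H0)--(H2). Let $f_1,f_2$ be such that $f_1(x,\sA)$ and $f_2(x,\sB)$ are non-empty, compact and convex for all $x$. Assume that $|f|,|f_1|,|f_2|\le R$, that each $f_1(\cdot,\mu)$ is $R'$-Lipschitz, and that for all $x,p$,
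$$
 \Big|H(x,p)-\min_\mu p\cdot f_1(x,\mu)-\max_\nu p\cdot f_2(x,\nu)\Big|\le\eps|p|.
$$
Then the solution of \eqref{eq:scheme} satisfies
$$
 \sup_\cX|V_0-v_0|\le C\Big(\eps+R\tau+R'(R\tau+h)+\frac h{\sqrt\tau}\Big),
$$
where $C$ depends only on $T,[f]_1,[g],[\varphi]$.
\end{prop}

Write $\ell=[f]_1$ and $L=([g]\vee[\varphi])e^{\ell T}$. Let $v_n$ be the value \eqref{eq:v0} for the horizon $T-n\tau$. It is $L$-Lipschitz, and $v_N=g\vee\varphi$. Let $Su(y)=\inf_\alpha\sup_bu(y_y^{\alpha[b],b}(\tau))$. The dynamic programming principle \cite{Bar,BFZ} gives
\begin{equation}\label{eq:dpp}
 g\vee Sv_{n+1}\ \le\ v_n\ \le\ (g+LR\tau)\vee Sv_{n+1}.
\end{equation}
We abbreviate $w(x,\mu,\nu)=f_1(x,\mu)+f_2(x,\nu)$.

\begin{lem}\label{lem:freeze}
Under the assumptions of Proposition~\ref{prop:err}, let $u$ be $L$-Lipschitz, let $x,y\in\R^d$, and put $\delta=L\tau(\eps+\ell|x-y|+\ell R\tau)$. Then
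$$
 \max_\nu\min_\mu u\big(y+\tau w(x,\mu,\nu)\big)-\delta\ \le\ Su(y)\ \le\ \min_\mu\max_\nu u\big(y+\tau w(x,\mu,\nu)\big)+\delta.
$$
\end{lem}
\begin{proof}
All speeds are bounded, so we may assume that $u$ is bounded. Let $\Pi$ be the projection on the closed ball of center $x$ and radius $|x-y|+R\tau$. Replacing $f$ by $f(\Pi\,\cdot,a,b)$ does not change $Su(y)$.

Let $\tilde u(t,\cdot)$ be the value on $[t,\tau]$, with terminal cost $u$, of the state-independent separated game with velocity sets $f_1(x,\sA)$ and $f_2(x,\sB)$. It is $L$-Lipschitz in space. Its Hamiltonian differs from $H(\Pi\,\cdot,p)$ by at most $(\eps+\ell|x-y|+\ell R\tau)|p|$. Both values are viscosity solutions \cite{ES}. Hence $\tilde u\pm\delta(\tau-t)/\tau$ are a supersolution and a subsolution of the equation with Hamiltonian $H(\Pi\,\cdot,p)$. The comparison principle \cite{BCD} gives $|Su(y)-\tilde u(0,y)|\le\delta$.

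Finally, $\tilde u(0,y)$ lies between the max-min and the min-max of the statement. Indeed, either player may use a constant control, and the mean velocity of the opponent belongs to the opponent's convex velocity set.
\end{proof}

In the lower bound for $V_0$ below, the continuous game lags one move of the minimizer behind the discrete one. This is a form of the classical delay argument for separated dynamics \cite{VL,Fri}. The interpolation error is treated as a martingale increment, as in \cite{KD}.

\begin{proof}[Proof of Proposition~\ref{prop:err}]
Define
$$
 \Theta_n(z)=L\big(1+\ell(N-n)\tau\big)\sqrt{|z|^2+(N-n)h^2}\ \ge\ L|z|.
$$
For an interpolation $x'=\sum\lambda_ix_i$ and $z\in\R^d$, put $z_i=z+x_i-x'$. Since $\sum\lambda_i|z_i|^2\le|z|^2+h^2$, Jensen's inequality gives
\begin{equation}\label{eq:theta}
 \sum_i\lambda_i\Theta_{n+1}(z_i)\le\Theta_n(z)-L\ell\tau|z|.
\end{equation}
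Let
$$
 e_n=2LR\tau+(N-n)L\tau\big(\eps+2\ell R\tau+R'(2R\tau+h)\big).
$$
We show by backward induction that, for all $x\in\cX$, $z\in\R^d$ and $\mu\in\sA$,
\begin{align}
 V_n(x)&\le v_n(x-z)+\Theta_n(z)+e_n,\label{eq:up}\\
 v_n\big(x-\tau f_1(x,\mu)-z\big)&\le V_n(x)+\Theta_n(z)+e_n.\label{eq:low}
\end{align}
Both hold for $n=N$. Assume them at rank $n+1$.

For \eqref{eq:up}, let $y=x-z$. First, $g(x)\le g(y)+L|z|\le v_n(y)+\Theta_n(z)$. Next let $x'=x+\tau w(x,\mu,\nu)$. We apply the hypothesis to each $(x_i,z_i)$, and note that $x_i-z_i=x'-z$. By \eqref{eq:theta},
$$
 I[V_{n+1}](x')\le v_{n+1}\big(y+\tau w(x,\mu,\nu)\big)+\Theta_n(z)-L\ell\tau|z|+e_{n+1}.
$$
Taking $\sup_\nu\inf_\mu$ and using Lemma~\ref{lem:freeze} and \eqref{eq:dpp}, we obtain \eqref{eq:up}.

For \eqref{eq:low}, let $y=x-\tau f_1(x,\mu)-z$, so that $|x-y|\le R\tau+|z|$. We bound the two terms on the right of \eqref{eq:dpp}. The first satisfies
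$$
 g(y)+LR\tau\le g(x)+L|z|+2LR\tau\le V_n(x)+\Theta_n(z)+e_n.
$$
For the second, Lemma~\ref{lem:freeze} with this choice of $\mu$ gives some $\nu$ such that
\begin{equation}\label{eq:Sv}
 Sv_{n+1}(y)\le v_{n+1}(y')+L\tau(\eps+2\ell R\tau+\ell|z|),\qquad y':=x+\tau f_2(x,\nu)-z.
\end{equation}
Let $\mu'\in\sA$ be arbitrary and $x'=x+\tau w(x,\mu',\nu)$. Then $y'=x_i-\tau f_1(x,\mu')-z_i$. This point is within $\tau R'(2R\tau+h)$ of $x_i-\tau f_1(x_i,\mu')-z_i$. The hypothesis and \eqref{eq:theta} give
$$
 v_{n+1}(y')\le I[V_{n+1}](x')+\Theta_n(z)-L\ell\tau|z|+e_{n+1}+L\tau R'(2R\tau+h).
$$
We take the infimum over $\mu'$ and insert the result in \eqref{eq:Sv}. This proves \eqref{eq:low}.

With $n=0$ and $z=0$ we get $|V_0-v_0|\le L(1+\ell T)h\sqrt N+e_0+LR\tau$ on $\cX$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:err}]
The maps \eqref{eq:f12} are linear in $\mu$ and $\nu$, so the velocity sets are compact and convex. Apply Theorem~\ref{th:sep} to $Q=p\cdot f(x,\cdot,\cdot)$. The assumptions of Proposition~\ref{prop:err} hold with
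$$
 \eps=Cm^{-k}\|f\|_k,\qquad R=Cm^\kappa\|f\|_k,\qquad R'=Cm^\kappa[f]_1.
$$
For the chosen $m$ we have $m^{-k}+m^{2\kappa}\tau\le C\tau^\gamma$ and $m^\kappa\le C\tau^{-1/2}$. This proves $(i)$. For $(ii)$, Corollary~\ref{cor:poly}$(ii)$ gives $\eps=0$, with $R$ and $R'$ independent of $N$.
\end{proof}

\section{Examples and lower bounds}

In this section $f$ is independent of $x$ and $g\equiv-\infty$.

\paragraph{Example 1.} This is Cover's argument \cite{Cov}, written for a differential game. Let $A=B=[-1,1]$, $f(a,b)=(a,ab)$ and $\varphi(x)=x_2-|x_1|$. Then
$$
 H(p)=|p_2|-\max(|p_1|,|p_2|).
$$
Since $H(s,1)=0$ for $|s|\le1$, the function $\varphi$ is a stationary viscosity solution, and $v_0=\varphi$.

The usual scheme is $U_N=\varphi$, $U_n(x)=\max_b\min_aU_{n+1}(x+\tau f(a,b))$. Bounding the minimum by the average over $a=\pm1$, we find by induction
$$
 U_n(x)\le x_2-\E|x_1+\tau\xi_{N-n}|,
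$$
where $\xi$ is the simple random walk. From $\E\xi_N^2=N$ and $\E\xi_N^4\le3N^2$ we get $\E|\xi_N|\ge\sqrt{N/3}$. Hence $v_0(0)-U_0(0)\ge\sqrt{T\tau/3}$.

On the other hand, $H$ is also the Hamiltonian of the separated dynamics $z+(0,b)$, where the minimizer chooses $z$ with $|z_1|+|z_2|\le1$. For this dynamics Proposition~\ref{prop:err} gives an error $O(\tau)$.

\medskip
The next lemma shows that an accurate alternating scheme produces a DC approximation of $H$ of controlled size.

\begin{lem}\label{lem:conv}
Assume that $H(p)+H(-p)$ takes both signs, and let $\delta>E_N(f)$. There are non-empty compact sets $K,K'$ such that
$$
 \diam K+\diam K'\le CN\delta,\qquad\Big|H(p)-\min_{z\in K}p\cdot z-\max_{w\in K'}p\cdot w\Big|\le\frac\delta T|p|\quad\mbox{for all }p,
$$
where $C$ depends only on $H$ and $T$.
\end{lem}
\begin{proof}
Take a scheme $\Phi$ with error at most $\delta$, and set $K=\frac1T\sum K_j$ and $K'=\frac1T\sum L_j$. Testing with linear functions $\varphi$ gives the second inequality.

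Let $e$ be a unit vector with $H(e)+H(-e)=0$. Then $H$ is linear on $\R e$. For $\varphi(x)=\psi(e\cdot x)$ the value is therefore $v_0(x)=\psi(e\cdot x+TH(e))$. Let $k_j,l_j$ be the widths of $K_j,L_j$ in the direction $e$. Put $\Sigma_j=\sum_{i\ge j}(l_i-k_i)$, with $\Sigma_{N+1}=0$.

Take $\psi=-|\cdot|$ and a starting point where $v_0=0$. In the discrete game the maximizer has a strategy that forces the final point into $\{|e\cdot x|\le\delta\}$. Consider two plays against this strategy that agree before the move $z_j$. From then on, the minimizer always maximizes $e\cdot z_i$ in the first play and always minimizes it in the second. In the direction $e$, the two final points differ by at least $\sum_{i\ge j}k_i-\sum_{i>j}l_i$. Hence
$$
 k_j-\Sigma_{j+1}\le2\delta.
$$
With $\psi=|\cdot|$ and the roles exchanged, we find $\Sigma_j\le2\delta$. It follows that $k_j\le4\delta$ and $l_j=\Sigma_j+(k_j-\Sigma_{j+1})\le4\delta$. So $K$ and $K'$ have width at most $4N\delta/T$ in the direction $e$.

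It remains to see that such directions span $\R^d$. If they were contained in a hyperplane, the even function $H(p)+H(-p)$ would have one and the same strict sign on the two open half-spaces. By continuity it could not take both signs.
\end{proof}

\paragraph{Example 2.} We construct smooth games whose Hamiltonian contains the distance to a Cantor set. Such a distance is not DC \cite[(4.1)]{PZ}. The construction follows Whitney's method \cite{Whi} for producing many critical values.

Write $n=n_B$. Let $0<r<2^{-n}$ and $0<\rho<1/2$. Let $(\eps_l)_{l\ge0}$ be positive numbers with $\eps_{l+1}\le r\eps_l$. Let $\phi_0,\dots,\phi_{2^n-1}$ be the maps $b\mapsto\rho b+\zeta$, $\zeta\in\{\pm\frac12\}^n$. Choose smooth functions $\chi_j:\R^n\to[0,1]$, equal to $1$ on $\phi_j(B)$, with disjoint supports in the interior of $B$.

For a word $\omega=(j_0,\dots,j_{l-1})$ put $\phi_\omega=\phi_{j_0}\circ\dots\circ\phi_{j_{l-1}}$, and let $B^{(l)}=\bigcup_{|\omega|=l}\phi_\omega(B)$. Define
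$$
 X_l=\sum_{|\omega|=l}\sum_j\chi_j\circ\phi_\omega^{-1},\qquad Y_l=\sum_{|\omega|=l}\sum_jj\,\chi_j\circ\phi_\omega^{-1}.
$$
Both vanish outside $B^{(l)}$, and $0\le X_l\le1$. On $B^{(l+1)}$ we have $X_l=1$, and $Y_l$ is the digit $j_l$. We set
$$
 \pi=\sum_{l\ge0}\eps_lY_l,\qquad\eta=-\sum_{l\ge0}\eps_l(1-X_{l+1}),\qquad f(a,b)=\big(a_1,\ \eta(b)-a_1\pi(b)\big).
$$
The $C^k$ norms of $X_l$ and $Y_l$ are $O(\rho^{-kl})$. Thus $f\in C^k$ whenever $\sum\eps_l\rho^{-kl}<\infty$. The Hamiltonian is
$$
 H(p)=\max_b\big(p_2\eta(b)-|p_1-p_2\pi(b)|\big).
$$

Let $Z=\{\sum_lj_l\eps_l:\ j_l\in\{0,\dots,2^n-1\}\}$. On $\bigcap_lB^{(l)}$ we have $\eta=0$, and $\pi$ maps this set onto $Z$. On $B^{(l)}\setminus B^{(l+1)}$ we have $\eta\le-\eps_l$ and $\dist(\pi,Z)\le\eps_l$. So $\eta\le-\dist(\pi,Z)$ everywhere, and
\begin{equation}\label{eq:dist}
 H(s,1)=-\dist(s,Z).
\end{equation}
We have $H(1,0)+H(-1,0)=-2$. Also $H(0,1)=0$ and $H(0,-1)>0$, because $\pi=0$ and $\eta<0$ on $\partial B$. Lemma~\ref{lem:conv} therefore applies.

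\begin{lem}\label{lem:cantor}
In Example 2, $E_N(f)\ge c\min(\eps_l,2^{nl}/N)$ for all $l\ge0$ and $N\ge1$.
\end{lem}
\begin{proof}
Since $r<2^{-n}$, we have $\eps_l-(2^n-1)\sum_{i>l}\eps_i\ge c\eps_l$. The points of $Z$ are thus ordered lexicographically by their digits. Each word of length $l$ determines a gap of $Z$, between the digits $j_l=0$ and $j_l=1$, of length $\lambda\ge c\eps_l$. This gives $2^{nl}$ disjoint gaps. By \eqref{eq:dist}, the second difference of $H(\cdot,1)$ formed with the endpoints and the midpoint of such a gap equals $\lambda$.

Let $\delta>E_N(f)$, let $K,K'$ be given by Lemma~\ref{lem:conv}, and put $\sigma(s)=\max_{w\in K'}(sw_1+w_2)$. The term coming from $K$ is concave, so the second difference of $\sigma$ on the gap is at least $\lambda-C\delta$. Either $\delta\ge c\eps_l$, or this is at least $\lambda/2$. In the latter case the slope of the convex function $\sigma$ increases by at least $1$ across each gap. Then $2^{nl}\le\diam K'\le CN\delta$.
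\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
$(i)$ Choose a unit vector $p$ with $H(p)+H(-p)\ne0$. For every $\delta>E_N(f)$, Lemma~\ref{lem:conv} gives
$$
 |H(p)+H(-p)|\le\diam K+\diam K'+2\delta/T\le CN\delta.
$$

$(ii)$ Corollary~\ref{cor:poly}$(i)$ and Proposition~\ref{prop:err}, with $R'=h=0$, give $E_N(f)\le C(m^{-k}+m^{n_B}/N)$. Taking $m=\lceil N^{1/(k+n_B)}\rceil$ proves the upper bound.

For the lower bound, use Example 2 with $\eps_l=r^l$, where $r<2^{-k}\le2^{-n}$. Choose $\rho<1/2$ with $r<\rho^k$, so that $f\in C^k$. Let $l$ be the least non-negative integer with $2^{nl}/N\ge r^l$. Lemma~\ref{lem:cantor} gives
$$
 E_N(f)\ge cN^{-\gamma(r)},\qquad\gamma(r)=\frac{\log(1/r)}{\log(1/r)+n\log2}.
$$
As $r\uparrow2^{-k}$, $\gamma(r)$ decreases to $\gamma^*$.

$(iii)$ Take $\eps_l=2^{-(n+1)l^2}$, so that $f\in C^\infty$. The largest $l$ with $2^{nl}/N\le\eps_l$ satisfies $l\ge c\sqrt{\log N}-1$. We conclude by Lemma~\ref{lem:cantor}.
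\end{proof}

\medskip\noindent
{\bf Conclusion.} Smoothness of the dynamics in the controls raises the attainable order from $1/2$ to almost $1$, although the Hamiltonian and the value remain nonsmooth. Two questions are left open. One is the exact order for general $C^k$ dynamics. The other is to find sets $\sA,\sB$ simple enough for computations, as in Example 1.

\appendix
\section{Proof of Lemma~\ref{lem:cover}}\label{app}

All sets and functions in this appendix are subanalytic, and partial functions are extended by $0$. A set is {\em negligible} if it has empty interior; its closure is then negligible too. We write $d_Z=\min(1,\dist(\cdot,Z))$. Once a coordinate $y$ of $\R^q$ is singled out, points are written $X=(x,y)$. Besides (K), we use two known results.

\medskip\noindent{\bf (G)} {\em A bounded negligible set is contained in finitely many graphs $\{y=\theta(x)\}$, where each $\theta$ is Lipschitz on $\R^{q-1}$ and $y$ is one of the coordinates, depending on the graph.}

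\medskip
See \cite{Kur,Paw}. One decomposes the set into $C^1$ graphs of bounded slope over coordinate subspaces and applies (K). The second result is the preparation theorem of Parusi\'nski \cite{Par} and Lion--Rolin \cite{LR}, in the form of \cite[Theorem 2.4]{CM}.

\medskip\noindent{\bf (P)} {\em Given a function $w$ on $\R^q$ and a coordinate $y$, there are finitely many disjoint open sets, with negligible complement, on each of which
$$
 w=\phi_0\,U(\phi_1,\dots,\phi_l),\qquad\phi_i=a_i(x)|y-\theta_1(x)|^{r_i}.
$$
Here $r_i\in\mathbb Q$, the graph of the center $\theta_1$ avoids the open set, $(\phi_1,\dots,\phi_l)$ is bounded, and $U$ is analytic and non-zero near the closure of its range.}

\medskip
In (P) we have $|(y-\theta_1)\partial_yw|\le C|w|$. Applying this to each coordinate, we obtain for every $w$ a closed negligible set $Z$ such that
\begin{equation}\label{eq:logder}
 d_Z|\nabla w|\le C|w|\quad\mbox{outside }Z.
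\end{equation}

\paragraph{Step 1: reduction to an ultrafilter.} We argue by induction on $q$, the case $q=0$ being trivial. Call a function {\em admissible} if it is the difference of two convex Lipschitz subanalytic functions on $\R^q$. Suppose that the lemma fails for $u$. The sets $\Omega\cap\{u\ne\tilde u\}$, with $\tilde u$ admissible, then have the finite intersection property. They belong to an ultrafilter $\cU$ of subanalytic subsets of $\Omega$.

A property holds {\em eventually} if it holds on a member of $\cU$, and limits are taken along $\cU$. We write $w\lesssim\tilde w$ if $|w|\le C|\tilde w|$ eventually, for some $C$. If this fails, then $\tilde w/w\to0$. Let $\cD$ be the vector space of functions that are eventually equal to an admissible function. We shall prove that $u\in\cD$, which is a contradiction.

By induction, $\cD$ contains every Lipschitz function of $q-1$ of the coordinates. If $\cU$ contains a negligible set, then by (G) eventually $u=u(x,\theta(x))$, and we are done.

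We assume from now on that it does not. Each member of $\cU$ then contains an open member on which finitely many given functions are $C^1$. By (K), $\cD$ contains every function $w$ of $q-1$ coordinates with $\nabla w\lesssim1$. Moreover, for every negligible $Z$ there are a coordinate $y$ and a Lipschitz function $\theta$ such that
\begin{equation}\label{eq:graph}
 y-\theta(x)\lesssim d_Z.
\end{equation}
Indeed, any $\theta$ will do if $d_Z=1$ eventually. Otherwise we cover by (G) the part of $Z$ within distance $1$ of $\Omega$, and one of the graphs is eventually the nearest.

\paragraph{Step 2: calculus in $\cD$.} Put
$$
 \cR[w](X,X')=w(X')-w(X)-\nabla w(X)\cdot(X'-X).
$$
We use the following criterion.

\medskip\noindent{\bf (C)} {\em If $\nabla w\lesssim1$ and $\cR[w]\ge-C\sum_i|\cR[w_i]|$ on $S\times S$, for some $S\in\cU$ and finitely many $w_i\in\cD$, then $w\in\cD$.}

\medskip
To prove it, write $w_i=\psi_i^+-\psi_i^-$ eventually, with $\psi_i^\pm$ convex and Lipschitz, and let $\psi=C\sum(\psi_i^++\psi_i^-)$. After shrinking $S$, we have $\cR[w+\psi]\ge0$ on $S\times S$. Hence $w+\psi$ coincides on $S$ with the supremum of its tangent affine functions at the points of $S$. This supremum is convex, Lipschitz and subanalytic, which proves (C).

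For a positive $\rho\in\cD$, define the vector space
$$
 \cM(\rho)=\{\omega:\ \omega\lesssim1,\ \rho\,\omega\in\cD\}.
$$
The next rule is a homogeneous version of Hartman's composition theorem \cite{Har}.

\medskip\noindent{\bf (M)} {\em Let $\omega\in\cM(\rho)^l$ eventually take its values in an open convex set $O$. Let $\Gamma\in C^2(O)$ have a Hessian bounded from below, or from above. If $\Gamma(\omega)\lesssim1$ and $\nabla\Gamma(\omega)\lesssim1$, then $\Gamma(\omega)\in\cM(\rho)$.}

\medskip
Up to a sign, $\Gamma$ is a convex function minus a multiple of $|\cdot|^2$, so we may assume that it is convex. Then $G(s,\zeta)=s\,\Gamma(\zeta/s)$ is convex on its cone of definition. Its gradient is eventually bounded along $(\rho,\rho\omega)$. Hence
$$
 \cR[G(\rho,\rho\omega)]\ge-C\Big(|\cR[\rho]|+\sum_i|\cR[\rho\omega_i]|\Big),
$$
and (C) applies.

In particular $\cM(\rho)$ is an algebra, and it contains $\Gamma(\omega)$ whenever $\Gamma$ is analytic near $\lim\omega$. Also,
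\begin{equation}\label{eq:incl}
 z\in\cD,\quad0<z\lesssim\rho\qquad\Longrightarrow\qquad\cM(\rho)\subset\cM(z),
\end{equation}
because $z/\rho\in\cM(\rho)$ and $z\omega=\rho\,(z/\rho)\,\omega$.

\paragraph{Step 3: the case of a nearest negligible set.} Assume that some negligible $Z_0$ satisfies $d_{Z_0}\lesssim d_Z$ for all negligible $Z$. We use \eqref{eq:graph}, and change the sign of $y$ if necessary. This gives $z=y-\theta(x)\in\cD$ with
$$
 0<z\lesssim d_Z\qquad\mbox{for all negligible }Z.
$$
We claim that every $\omega\lesssim1$ belongs to $\cM(z)$. Taking $\omega=(u-u(x,\theta(x)))/z$ then gives $u\in\cD$.

\smallskip
{\em (a) Functions of $x$.} Let $\omega=\omega(x)\lesssim1$, and let $\rho=d_Z(x)$ be given by \eqref{eq:logder} in $\R^{q-1}$. Then $\rho$ and $\rho\omega$ have eventually bounded gradients, so $\omega\in\cM(\rho)$. Since $Z\times\R$ is negligible, $z\lesssim\rho$. We conclude by \eqref{eq:incl}.

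\smallskip
{\em (b) Monomials.} Let $\omega=a(x)z^r\lesssim1$ with $r\in\mathbb Q$. The cases where $r=0$, or where $a=0$ eventually, are settled. Since $\cM(z)$ is an algebra, we may change the sign and take a root. We thus assume that $\omega=(z/w)^r$, with $w=w(x)>0$ and $0<|r|<1$. Let $\rho=d_Z(x)$ be given by \eqref{eq:logder} for $w$. Again $z\lesssim\rho$.

If $r>0$, then $z\lesssim w$. The function $\tilde\rho=\min(\rho,w)$ has an eventually bounded gradient, so $\tilde\rho\in\cD$ and $t=z/\tilde\rho\in\cM(\tilde\rho)$. By (M), $t^{1+r}\in\cM(\tilde\rho)$, which means that $t^r\in\cM(z)$. By (a), $\omega=t^r(\tilde\rho/w)^r\in\cM(z)$.

If $r<0$, then $w\lesssim z\lesssim\rho$. Put $t=z/\rho$ and $s=(w/\rho)^{-r/2}$. We have $s\lesssim1$ and $\rho\nabla s\lesssim1$, so $t,s\in\cM(\rho)$. With $\beta=1+r\in(0,1)$,
$$
 z\omega=\rho\,\Gamma(t,s),\qquad\Gamma(t,s)=t^\beta s^2.
$$
The Hessian of $\Gamma$, applied to $(\dot t,\dot s)$, equals
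$$
 t^\beta\big(-\beta(1-\beta)\xi^2+4\beta\xi\dot s+2\dot s^2\big),\qquad\xi=s\dot t/t.
$$
On a square $(0,C)^2$ this is at most a constant times $\dot s^2$. Moreover $\nabla\Gamma(t,s)=(\beta\omega,2t^\beta s)\lesssim1$. By (M), $z\omega\in\cD$.

\smallskip
{\em (c) General functions.} Apply (P) to $\omega\lesssim1$. Eventually $\omega$ is an analytic function of $\phi_0,\dots,\phi_l\lesssim1$, so it suffices to show that $\phi_i\in\cM(z)$. Write $y-\theta_1=z+e$ with $e=\theta-\theta_1$. The graph of $\theta_1$ is negligible, hence $z\lesssim z+e$.

If $e\lesssim z$, then $\phi_i=a_iz^{r_i}|1+e/z|^{r_i}$ and $\lim e/z\ne-1$. Otherwise $z/e\to0$ and $\phi_i=a_i|e|^{r_i}(1+z/e)^{r_i}$. In both cases $\phi_i$ is an analytic function of bounded monomials, and (b) applies. The claim is proved.

\paragraph{Step 4: a sampling inequality.} The remaining case requires a variant of a finiteness lemma of Denef and van den Dries \cite{DD}. Let $\Lambda(\zeta,s)$ be analytic on $O\times(-\delta,\delta)$, where $O$ is a neighborhood of $\zeta^*$. Then there are $s_1,\dots,s_J\in(-\delta,\delta)$ such that
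\begin{equation}\label{eq:sample}
 \max_{0\le i\le2}|\partial_s^i\Lambda(\zeta,s)|\le C\max_j|\Lambda(\zeta,s_j)|\qquad\mbox{near }(\zeta^*,0).
\end{equation}
Indeed, the ring of analytic germs at $\zeta^*$ is Noetherian. The ideal $\mathcal I$ generated by all the germs $\Lambda(\cdot,s)$ is therefore generated by finitely many $\Lambda(\cdot,s_j)$. For each $p$, the $p$-jets of the elements of $\mathcal I$ form a finite-dimensional vector space. It contains the jets of all $\Lambda(\cdot,s)$, hence those of all $\partial_s^i\Lambda(\cdot,0)$.

Let $\cO$ be the ring of analytic germs at $(\zeta^*,0)$ and $\mathfrak m$ its maximal ideal. We have shown that $\Lambda\in\mathcal I\cO+\mathfrak m^p$ for every $p$. By Krull's intersection theorem, $\Lambda=\sum_j\Lambda(\cdot,s_j)U_j$ with $U_j\in\cO$. This implies \eqref{eq:sample}.

\paragraph{Step 5: the case of no nearest negligible set.} Apply (P) to $u$ for each of the $q$ coordinates. Let $Z$ be a closed negligible set containing the $q$ exceptional sets and the graphs of all the centers. Since Step 3 does not apply, there is a negligible $Z'$ with $d_{Z'}/d_Z\to0$. By \eqref{eq:graph}, there are a coordinate $y$ and a Lipschitz $\theta$ such that $z=y-\theta(x)$ satisfies $z/d_Z\to0$. Put
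$$
 \rho(x)=d_Z(x,\theta(x)),\qquad t=z/\rho,\qquad\Phi(x,s)=u\big(x,\theta(x)+s\rho(x)\big)-u\big(x,\theta(x)\big).
$$
Since $|\rho-d_Z|\le|z|$, we have $\rho>0$ eventually and $t\to0$. Also $z,\rho\in\cD$, so $t\in\cM(\rho)$. It remains to prove that $w:=\Phi(x,t)=u-u(x,\theta(x))$ belongs to $\cD$. Its gradient is bounded.

Eventually the segment $\{(x,\theta+s\rho):|s|<1\}$ contains $X$ and avoids $Z$. It therefore lies in one fixed open set of the preparation of $u$ in the coordinate $y$. Along it,
$$
 \phi_i=c_i(x)\big(1+e(x)s\big)^{r_i},\qquad c_i=\phi_i(x,\theta(x))\lesssim1,\qquad e=\frac\rho{\theta-\theta_1}\in[-1,1].
$$
Thus eventually $\Phi(x,s)=F(c(x),s)$ for $|s|<\delta$, for some $\delta>0$. Here $c=(c_0,\dots,c_l,e)$ has a limit $c^*$, and $F$ is analytic on the product of a neighborhood of $c^*$ with $(-\delta,\delta)$. We apply \eqref{eq:sample} to
$$
 \Lambda=\alpha F(c,s)+\alpha'F(c',s)+\beta\cdot\nabla_cF(c,s),
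$$
with $\zeta=(c,c',\alpha,\alpha',\beta)$ and $\zeta^*=(c^*,c^*,0,0,0)$. By homogeneity, the inequality holds for all values of $(\alpha,\alpha',\beta)$.

The functions $\Phi_j=\Phi(\cdot,s_j)$ are Lipschitz functions of $x$, and $|\Phi_j|\le C\rho$. So $\Phi_j\in\cD$ and $\omega_j:=\Phi_j/\rho\in\cM(\rho)$. Let $\psi=\Phi/\rho$, and let primes denote values at $X'$. We choose $(\alpha,\alpha',\beta)$ successively equal to
$$
 (1/\rho,0,0),\qquad(-1/\rho,1/\rho',0),\qquad\big(-1,1,-Dc(x)(x'-x)\big).
$$
For $X,X'$ in a suitable member of $\cU$ and $|s|$ small, this gives
\begin{align*}
 |\partial_s\psi(x,s)|+|\partial_s^2\psi(x,s)|&\le C,\\
 |\partial_s\psi(x',s)-\partial_s\psi(x,s)|&\le C\max_j|\omega_j'-\omega_j|,\\
 |\cR[\Phi(\cdot,s)]|&\le C\max_j|\cR[\Phi_j]|.
\end{align*}
From $z=\rho t$ we get $\rho\,\nabla t\cdot(X'-X)=\rho'(t'-t)-\cR[z]+t\cR[\rho]$. Hence
\begin{align*}
 \cR[w]={}&\cR[\Phi(\cdot,s)]\big|_{s=t}+\partial_s\psi(x,t)\big(\cR[z]-t\cR[\rho]\big)\\
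 &+\rho'\big(\psi(x',t')-\psi(x',t)-\partial_s\psi(x,t)(t'-t)\big).
\end{align*}
The three bounds above yield
$$
 |\cR[w]|\le C\Big(\sum_j|\cR[\Phi_j]|+|\cR[z]|+|\cR[\rho]|+\rho'(t'-t)^2+\sum_j\rho'(\omega_j'-\omega_j)^2\Big).
$$
Finally, for any $\omega\in\cM(\rho)$ we have $\rho\omega^2\in\cD$ and the identity
$$
 \rho'(\omega'-\omega)^2=\cR[\rho\omega^2]-2\omega\,\cR[\rho\omega]+\omega^2\,\cR[\rho].
$$
Using it for $t$ and for the $\omega_j$, we see that (C) applies to $w$. Hence $u\in\cD$, and the lemma is proved. \qed

\end{document}
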